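# A Short Proof of Convergence for the Sampled Volumetric Center Method on Two-Stage Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Mehrotra's theorem on the near-central cut volumetric center method with sampled subgradients. The theorem concerns two-stage stochastic convex programs with a bounded feasible set and bounded second stage multipliers. The algorithm and its parameters are unchanged. Two tangent plane inequalities for the log-determinant replace the second order analysis of the barrier, and the exact volumetric center is never used. The proof also reduces the sample size by a factor of order $n^5$, and the number of Newton-like steps per iteration from $O(\sqrt n)$ to $O(1)$. We make two corrections to the printed statement and show why they are needed: the sample size must depend on the size of the initial box, and the iteration bound contains a term $n\ln n$.

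**Key Words:** Stochastic Programming, Volumetric Barrier, Cutting Plane Methods, Sampling

## 1 Introduction

We consider the problem

$$\min\ c(x)\equiv\tilde c(x)+E[r(x,\tilde\xi)]\quad\text{s.t.}\quad x\in\mathcal C^1\subseteq[-2^{\hat L},2^{\hat L}]^n,$$

where $r(x,\xi)$ is the optimal value of a convex second stage problem. Mehrotra [11] solves it by a volumetric center cutting plane method (VCM) whose objective cuts come from sample averages. His main result [11, Theorem 25] says that, with any prescribed probability, the method either visits a $\rho$-optimal point or correctly concludes that such points occupy less volume than a ball of radius $2^{-L}$. The work does not depend on the number of scenarios. We prove this result as Theorem 11.

### 1.1 Background Review

The VCM is due to Vaidya [15], and Anstreicher [1, 2] greatly improved its constants. The proof in [11] builds on their estimates for the Hessian of the barrier, its Taylor remainder, and the distance to the exact center. It compares the centers of successive polytopes by numerical minimization. It then absorbs the sampling error into the offset of each cut, using an ellipsoid that contains the polytope.

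A simpler treatment of sampling is now known. Gladin, Gasnikov and Ermakova [8] regard a sample average as an inexact subgradient and apply the result of [9]. Sidford and Zhang [14] use the fact that such cuts preserve a smaller level set, and we use it too. These arguments take the convergence of the cutting plane method as given. Moreover, the version in [8, 9] has shallow cuts and a deletion threshold of at most $10^{-7}$, against $.04$ in [11].

Bubeck [6, Section 2.3] gives a compact account of the deterministic method with small constants and exact centers. Fan and Kim [7, Appendix A] analyze a regularized variant whose trial points are computed by the ellipsoid method. Obozov and Gasnikov [13] obtain a faster method from a potential with additional penalty terms. These analyses do not cover the algorithm of [11].

### 1.2 Contributions of this paper

Our simplification concerns the cutting plane analysis, which is most of the proof. All estimates for the barrier come from the two inequalities of Lemma 2. The lower one is the Ball–Barthe determinant inequality [3, 4] (see [5, Proposition 16]). It also appears in [13], and we claim no novelty for it.

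This inequality holds on the whole polytope. We can therefore bound the new barrier *everywhere* by the old barrier *at the current iterate*. This removes the Hessian of the barrier, the Taylor estimates, the exact centers and the distances between them. What remains is sharp enough for the parameters of [11], with constants that can be checked by hand. The sampling error is paid for by the gap between $.7$ and $\ln2$ that is already present in the stopping rule.

Proposition 3 and Lemma 5 are known from [1], and we include their short proofs. The balance between additions and deletions is Vaidya's, and the function $\omega$ is familiar from self-concordance [12]. Apart from basic linear algebra and convexity, we quote only Hoeffding's inequality.

### 1.3 Organization of this paper

Section 2 states the problem and identifies a subgradient. Section 3 analyzes the cutting plane method for arbitrary cut directions. Section 4 adds sampling, proves the main theorem, and compares it with the statement printed in [11].

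### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball in $\Re^n$, and $\|p\|_M=(p^TMp)^{1/2}$. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite. Constants in $O(\cdot)$ are absolute, and work is counted in real arithmetic.

## 2 Two Stage Stochastic Convex Program

### 2.1 Problem Definition

The first stage set is $\mathcal C^1=\{x\mid c^i(x)\le0,\ i=1,\dots,m_1\}$, where $\tilde c$ and the $c^i$ are finite convex functions on $\Re^n$. The second stage problem is

$$r(\bar x,\xi)=\min_{x,\eta}\{f^0(x,\eta,\xi)\mid f^i(x,\eta,\xi)\le0,\ i=1,\dots,m_2,\ \ \bar x-x=0\},$$

where each $f^i$ is finite and convex in $(x,\eta)$.

### 2.2 Technical Assumptions

We need the following part of the setting of [11]. Throughout, $L\ge1$, $\hat L\ge0$, and all oracle answers are measurable.

**A1.** The set $\mathcal C^1$ is nonempty and lies in $[-2^{\hat L},2^{\hat L}]^n$. A first stage oracle evaluates $\tilde c$, the $c^i$, and their subgradients.

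**A2.** For $\bar x$ in a neighborhood of $\mathcal C^1$, the second stage problem has an optimal solution and $r(\bar x,\cdot)$ is integrable.

**A3.** For $\bar x\in\mathcal C^1$, the second stage solver returns KKT multipliers. The multiplier $a^*(\bar x,\xi)$ of the constraint $\bar x-x=0$ satisfies $\|a^*(\bar x,\xi)\|_\infty\le\nu$.

Thus $c$ is convex and continuous on the compact set $\mathcal C^1$, and it has a minimizer $x^*$ there. For $\rho>0$ let

$$\mathcal C_\rho=\{x\in\mathcal C^1\mid c(x)\le c(x^*)+\rho\}.$$

Let $C\ge n$ bound the cost of drawing a scenario and solving its second stage problem. As in [11], first stage oracle calls are not charged separately.

### 2.3 A Subgradient of the Objective

**Lemma 1** *Let $\bar x\in\mathcal C^1$, $\tilde\gamma\in\partial\tilde c(\bar x)$ and $\gamma=\tilde\gamma+E[a^*(\bar x,\tilde\xi)]$. Then $c(y)\ge c(\bar x)+\gamma^T(y-\bar x)$ for all $y\in\mathcal C^1$.*

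**Proof.** By the KKT conditions, the convex Lagrangian $f^0+\sum_i\pi_if^i+a^{*T}(\bar x-x)$, with $\pi\ge0$, has minimum value $r(\bar x,\xi)$. Evaluating it at an optimal second stage solution for $y$ gives $r(\bar x,\xi)\le r(y,\xi)+a^{*T}(\bar x-y)$. Take expectations and add the subgradient inequality for $\tilde c$. $\square$

## 3 Volumetric Center Cutting Plane Method

Let $\mathcal P=\{x\mid s_i(x)\equiv a_i^Tx-b_i\ge0,\ i=1,\dots,m\}$, where the $a_i$ are nonzero and span $\Re^n$. At an interior point $x$ put $v_i=a_i/s_i(x)$ and

$$H=\sum_iv_iv_i^T,\qquad V=\tfrac12\ln\det H,\qquad\sigma_i=v_i^TH^{-1}v_i,$$

$$g=-\sum_i\sigma_iv_i,\qquad Q=\sum_i\sigma_iv_iv_i^T,\qquad\lambda=\|g\|_{Q^{-1}},\qquad\theta=\big(2\sqrt{\sigma_{\min}}-\sigma_{\min}\big)^{1/2}.$$

Quantities without an argument are evaluated at $x$. The function $V$ is the volumetric barrier. The scores $\sigma_i$ lie in $(0,1]$ and sum to $n$. The number $\theta$ increases with $\sigma_{\min}=\min_i\sigma_i$, equals $.6$ when $\sigma_{\min}=.04$, and satisfies $\sqrt{\sigma_{\min}}\le\theta^2\le1$.

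We call $x$ *centered* if $\lambda\le\theta/600$. This is exactly the centering test of [11], where $\mu=1/\theta$ and $\hat\delta=.01$.

For another point $y=x+p$ we always write $u_i=v_i^Tp$ and $R=\|p\|_Q$. Then

$$s_i(y)=(1+u_i)s_i(x),\qquad\|p\|_H=\|u\|,\qquad R^2=\sum_i\sigma_iu_i^2,\qquad\sum_i\sigma_iu_i=-g^Tp\le\lambda R.$$

### 3.1 Bounds on the Volumetric Barrier

**Lemma 2** *For any interior points $x$ and $y$,*

$$-\sum_i\sigma_i\ln(1+u_i)\ \le\ V(y)-V(x)\ \le\ \frac12\sum_i\sigma_i\big((1+u_i)^{-2}-1\big).$$

**Proof.** For $w>0$ let $F(w)=\ln\det\sum_iw_iv_iv_i^T$. Its partial derivatives at $\mathbf 1=(1,\dots,1)$ are the $\sigma_i$. It is concave in $w$, because $\ln\det$ is concave. It is convex in $(\ln w_i)_i$, because the Cauchy–Binet formula writes it as a log-sum-exp:

$$F(w)=\ln\sum_{|I|=n}\det(v_i:i\in I)^2\exp\Big(\sum_{i\in I}\ln w_i\Big).$$

The two tangent planes at $\mathbf 1$ give $\sum_i\sigma_i\ln w_i\le F(w)-F(\mathbf 1)\le\sum_i\sigma_i(w_i-1)$. Take $w_i=(1+u_i)^{-2}$. $\square$

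**Proposition 3** *For every $p\in\Re^n$ and every $i$ we have $|u_i|\le R/\theta$. If $\sigma_i=\sigma_{\min}$, then $|u_i|\le R$.*

**Proof.** The Cauchy–Schwarz inequality gives $u_i^2\le\sigma_i\|u\|^2$. Hence

$$R^2\ge\sigma_{\min}\|u\|^2+(\sigma_i-\sigma_{\min})u_i^2\ge\Big(\frac{\sigma_{\min}}{\sigma_i}+\sigma_i-\sigma_{\min}\Big)u_i^2.$$

The last coefficient is at least $\theta^2$, and it equals $1$ if $\sigma_i=\sigma_{\min}$. $\square$

Let $\omega(t)=t-\ln(1+t)$ for $t>-1$. We use three elementary facts:

$$\omega(t)\ge t^2\,\omega(z)/z^2\qquad(-1<t\le z,\ z>0),\tag{1}$$

$$\omega(z)\ge.189z\qquad(z\ge\tfrac12),\tag{2}$$

$$\omega(z)-\beta z\ge\beta+\ln(1-\beta)\qquad(0<\beta<1).\tag{3}$$

The first holds because $\omega(t)/t^2=\int_0^1s(1+st)^{-1}ds$ decreases in $t$. The second follows from convexity, $\omega(0)=0$ and $\omega(\frac12)>.0945$. For the third, the left side is smallest at $z=\beta/(1-\beta)$.

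**Corollary 4** *Let $x$ and $y$ be interior points, $0<\vartheta\le\theta$ and $z=R/\vartheta$. Then*

$$V(y)-V(x)\ \ge\ \sum_i\sigma_i\omega(u_i)-\lambda R\ \ge\ \vartheta^2\omega(z)-\lambda R.$$

**Proof.** Write $-\ln(1+u_i)=\omega(u_i)-u_i$ in Lemma 2. Then apply (1), since $|u_i|\le z$ by Proposition 3. $\square$

**Lemma 5** *If $x$ is centered, then $\mathcal P$ is bounded and $\operatorname{vol}\mathcal P\le m^n\exp(10^{-5}-V(x))\operatorname{vol}B$.*

**Proof.** Corollary 4 with $\vartheta=\theta$, followed by (3), gives

$$V(y)-V(x)\ge\theta^2(\omega(z)-z/600)\ge-10^{-5}.$$

The middle expression tends to infinity along every ray from $x$. Along a ray contained in $\mathcal P$ no slack decreases, so $V$ cannot increase. Hence $\mathcal P$ is bounded.

Let $\bar x$ maximize $\sum_i\ln s_i$. By stationarity, for $y\in\mathcal P$ the nonnegative numbers $t_i=s_i(y)/s_i(\bar x)$ sum to $m$. Therefore $\|y-\bar x\|_{H(\bar x)}^2=\sum_i(t_i-1)^2\le m^2$. This ellipsoid has volume $m^ne^{-V(\bar x)}\operatorname{vol}B$, and $V(\bar x)\ge V(x)-10^{-5}$. $\square$

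### 3.2 Newton-like Steps

A Newton-like step moves from $x$ to $y=x-\alpha Q^{-1}g$, with $\alpha=\frac15\min\{1,\theta/\lambda\}$. Here $R=\alpha\lambda$, so Proposition 3 gives $\|u\|_\infty\le\frac15$ and $y$ is interior. We also allow any larger $\alpha\le\frac15$ for which $\|u\|_\infty\le\frac15$ (see Remark 3).

**Lemma 6** *If $x$ is not centered, a Newton-like step lowers $V$ by at least $10^{-7}\sqrt{\sigma_{\min}(x)}$.*

**Proof.** For $t\ge-\frac15$,

$$\tfrac12\big((1+t)^{-2}-1\big)=-t+t^2\Big(\frac1{1+t}+\frac1{2(1+t)^2}\Big)\le-t+\tfrac52t^2.$$

The upper bound in Lemma 2 now gives

$$V(x)-V(y)\ge\alpha\lambda^2-\tfrac52\alpha^2\lambda^2\ge\tfrac12\alpha\lambda^2\ge\tfrac1{10}\min\{\lambda^2,\theta\lambda\}.$$

Finally, $\lambda>\theta/600$ and $\theta^2\ge\sqrt{\sigma_{\min}}$. $\square$

### 3.3 Adding a Cut

In the rest of Section 3 a tilde refers to the system after one constraint has been added or dropped. The quantities $\sigma_i,u_i,R,\theta,\lambda$ still refer to the old system at $x$.

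**Lemma 7** *Let $x$ be centered with $\sigma_{\min}\ge.04$. Add the constraint $a^Ty\ge a^Tx-\frac12\|a\|_{H^{-1}}$, where $a\ne0$. Then $\tilde V(x)=V(x)+\frac12\ln5$, and every interior point $y$ of $\tilde{\mathcal P}$ satisfies*

$$\tilde V(y)\ge V(x)+.0295.$$

**Proof.** Scale $a$ so that $\|a\|_{H^{-1}}=1$, and put $z=R/.6$. Then $\|u\|_\infty\le z$, $\|u\|\le5R=3z$ and $\lambda R\le.001z$. The new slack is

$$s(y)=\tfrac12+a^Tp\le\tfrac12+\|u\|\le\tfrac12+3z.$$

The rank one determinant formula gives

$$\tilde V(y)=V(y)+\tfrac12\ln(1+\tau(y)),\qquad\tau(y)=a^TH(y)^{-1}a/s(y)^2.\tag{4}$$

Since $\tau(x)=4$, the first claim follows. For the second we use Corollary 4 with $\vartheta=.6$.

If $z\ge\frac12$, then by (2),

$$\tilde V(y)-V(x)\ge.36\,\omega(z)-.001z\ge.067z>.0295.\tag{5}$$

If $z\le\frac12$, then $H(y)\preceq4H(x)$ and $s(y)\le2$, so $\tau(y)\ge\frac1{16}$. Hence

$$\tilde V(y)-V(x)\ge-.0005+\tfrac12\ln\tfrac{17}{16}>.0295.\qquad\square$$

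### 3.4 Dropping a Constraint

**Lemma 8** *Let $x$ be centered with $\sigma_j=\sigma_{\min}<.04$, and drop constraint $j$. The remaining $a_i$ span $\Re^n$. Every interior point $y$ of $\tilde{\mathcal P}$ satisfies, with $z=R/\theta$,*

$$\tilde V(y)-\tilde V(x)\ge.96\,\theta^2\big(\omega(z)-\tfrac3{16}z\big)\ge-.0194\,\theta^2,\tag{6}$$

*and consequently $\tilde V(y)\ge V(x)-.0275$.*

**Proof.** At $x$ we have $(1-\sigma_j)H\preceq\tilde H\preceq H$. Thus $\tilde H$ is nonsingular and $\tilde\sigma_i\ge\sigma_i$ for $i\ne j$. Both sets of scores sum to $n$, so $\sum_{i\ne j}(\tilde\sigma_i-\sigma_i)=\sigma_j$. Lemma 2 for the new system reads

$$\tilde V(y)-\tilde V(x)\ge\sum_{i\ne j}\tilde\sigma_i\omega(u_i)-\sum_{i\ne j}\tilde\sigma_iu_i.$$

We may assume $y\ne x$. Proposition 3 gives $\|u\|_\infty\le z$ and $|u_j|\le R$. By (1), the first sum is at least

$$(R^2-\sigma_ju_j^2)\,\omega(z)/z^2\ge.96\,\theta^2\omega(z).$$

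Since $\sqrt{\sigma_j}<.2$, we have $\theta\le.6$ and $\sigma_j\le\theta^2/9$. The second sum is therefore

$$\sum_i\sigma_iu_i-\sigma_ju_j+\sum_{i\ne j}(\tilde\sigma_i-\sigma_i)u_i\le\lambda R+\sigma_jR+\sigma_jz\le\Big(\frac1{600}+\frac{.6}9+\frac19\Big)\theta^2z\le.18\,\theta^2z.$$

This proves the first inequality in (6). The second follows from (3), because $\frac3{16}+\ln\frac{13}{16}>-.0202$. Finally, $.0194\,\theta^2<.007$ and $\tilde V(x)-V(x)=\frac12\ln(1-\sigma_j)>-.0205$. $\square$

### 3.5 The Near-Central Cut Method and its Convergence

The following is the method of [11] with its parameters $\sigma=.04$, $\tau=4$ and $\hat\delta=.01$.

**Algorithm 1.** Start with $k=0$, $x^0=0$, and the box $\mathcal P^0=[-2^{\hat L},2^{\hat L}]^n$, given by $m_0=2n$ constraints.

**Step 1.** If $V^k(x^k)\ge.7nL+n\ln m_k$, stop.

**Step 2.** If $\sigma_{\min}(x^k)<.04$, drop a constraint of smallest score and go to Step 4.

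**Step 3.** Call an oracle at $x^k$. It either halts the method or returns $a\ne0$. In the latter case add the constraint $a^Ty\ge a^Tx^k-\frac12\|a\|_{H(x^k)^{-1}}$.

**Step 4.** Starting at $x^k$, take Newton-like steps for the new system until a centered point $x^{k+1}$ is reached. Increase $k$ and go to Step 1.

The point $x^0$ is centered, since $g(x^0)=0$ by symmetry.

**Lemma 9** *Each execution of Step 4 takes $O(1)$ Newton-like steps.*

**Proof.** Let $x=x^k$. By Lemma 6 all steps stay in $\Omega=\{y\in\operatorname{int}\tilde{\mathcal P}\mid\tilde V(y)\le\tilde V(x)\}$. We claim that on $\Omega$ every slack of the new system is within an absolute factor $\kappa$ of its value at $x$.

After a deletion, (6) and (2) force $z<\frac12$, because $.189>\frac3{16}$. So $\|u\|_\infty<\frac12$.

After an addition, $\tilde V(y)\le V(x)+\frac12\ln5$, so (5) forces $z\le13$. By (4) and the first inequality of Corollary 4,

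$$.04\sum_i\omega(u_i)+\tfrac12\ln(1+\tau(y))\le\tfrac12\ln5+.013<1.$$

Hence $\omega(u_i)\le25$ and $\tau(y)\le e^2$. The first bound confines each $1+u_i$ to a fixed compact subinterval of $(0,\infty)$, so $H(y)\preceq O(1)H(x)$. The second then bounds $s(y)^2=a^TH(y)^{-1}a/\tau(y)$ away from zero. Also $s(y)\le\frac12+3z<40$. This proves the claim.

At $x$ all scores of the new system are at least $\sigma_{\min}/5$, because $\tilde H\preceq5H$ and an added cut has score $\frac45$. By the claim they are at least $\sigma_{\min}/(5\kappa^4)$ throughout $\Omega$. So by Lemma 6 each step lowers $\tilde V$ by at least a fixed multiple of $\sqrt{\sigma_{\min}}$.

The total descent is at most $5\sqrt{\sigma_{\min}}$. Indeed, after an addition it is less than $1$ by Lemma 7, while $\sigma_{\min}\ge.04$. After a deletion it is at most $.0194\,\theta^2$ by (6). $\square$

**Theorem 10** *Whatever the oracle returns, Algorithm 1 stops after at most*

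$$K=\big\lceil1000\,n\big(.7(L+\hat L)+\ln(26n)\big)\big\rceil$$

*iterations. Each uses at most one oracle call and $O(n^3)$ further operations. If the algorithm stops in Step 1, then $\operatorname{vol}\mathcal P^k\le\exp(10^{-5}-.7nL)\operatorname{vol}B$.*

**Proof.** The scores sum to $n$, so a cut is added only when $m_k\le25n$. Thus $n\le m_k\le26n$. The work bound follows from Lemma 9, and the volume bound from Lemma 5.

Suppose the first $k$ iterations make $k_+$ additions and $k_-$ deletions. Then $k_+-k_-=m_k-2n\ge-n$. Lemmas 7 and 8, applied with $y$ equal to the next iterate, give

$$V^k(x^k)-V^0(x^0)\ge.0295k_+-.0275k_-=.001k+.0285(k_+-k_-)\ge.001k-.0285n.$$

Since $V^0(x^0)=n(\frac12-\hat L)\ln2$, we obtain $V^k(x^k)\ge.001k-.7n\hat L$. The test in Step 1 is therefore met by $k=K$. $\square$

## 4 The Algorithm for Two Stage Programs Using Sampling

**Algorithm 2.** Run Algorithm 1 with the following oracle.

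**Feasibility cut.** If $x^k\notin\mathcal C^1$, return the negative of a subgradient at $x^k$ of a violated constraint.

**Optimality cut.** If $x^k\in\mathcal C^1$, take $\tilde\gamma\in\partial\tilde c(x^k)$, draw fresh independent scenarios $\xi^1,\dots,\xi^N$, and form

$$\bar\gamma=\tilde\gamma+\frac1N\sum_{l=1}^Na^*(x^k,\xi^l).$$

Return $a=-\bar\gamma$, or halt if $\bar\gamma=0$.

This is the sampled Algorithm 2 of [11], which leaves the case $\bar\gamma=0$ unspecified. As there, the algorithm *finds* a point of $\mathcal C_\rho$ if one of its iterates lies in $\mathcal C_\rho$.

We use Hoeffding's inequality [10]: the mean of $N$ independent random variables with values in $[-\nu,\nu]$ differs from its expectation by more than $\epsilon$ with probability at most $2\exp(-N\epsilon^2/(2\nu^2))$.

**Theorem 11** *Assume A1–A3, with $L\ge1$ and $\hat L\ge0$. Let $\rho>0$ and $0<\wp<1$. Let $K=O(n(L+\hat L+\ln n))$ be as in Theorem 10, and let*

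$$N\ge4\times10^5\,\frac{n^2\,2^{2\hat L}\,\nu^2}{\rho^2}\,\ln\frac{2nK}{1-\wp}.\tag{7}$$

*(i) Algorithm 2 stops within $K$ iterations and uses $O(KNC+Kn^3)$ operations.*

*(ii) With probability greater than $\wp$, either it finds a point of $\mathcal C_\rho$, or it stops in Step 1 and $\mathcal C_\rho$ has smaller volume than a ball of radius $2^{-L}$.*

*(iii) On $N$ processors it runs in time $O(K(C+n\ln N+n^3))$. If $C$ is polynomial in $n,L,\hat L$, and $N$ is the least integer satisfying (7), this time is polynomial in $n$, $L$, $\hat L$, $\ln(2+\nu/\rho)$ and $\ln\frac1{1-\wp}$.*

**Proof.** Part (i) follows from Theorem 10. For (iii), give one scenario to each processor, and use a binary tree to distribute $x^k$ and to sum the multipliers.

For (ii), put $\epsilon=\rho/(400\,n2^{\hat L})$, and let $\gamma$ be the subgradient of Lemma 1 at the current iterate. Apply Hoeffding's inequality to each coordinate of $\bar\gamma-\gamma$, conditionally on the earlier samples. The probability that $\|\bar\gamma-\gamma\|_\infty>\epsilon$ at some iteration is at most

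$$2nK\exp\big(-N\epsilon^2/(2\nu^2)\big)<1-\wp.$$

Suppose that this does not happen, and that no iterate lies in $\mathcal C_\rho$.

Let $y\in\mathcal C_{.995\rho}$. At every optimality cut $\|y-x^k\|_1\le2n2^{\hat L}$, so Lemma 1 gives

$$\bar\gamma^T(y-x^k)\le c(y)-c(x^k)+.005\rho<0.$$

At a feasibility cut from constraint $i$, we have $-a^T(y-x^k)\le c^i(y)-c^i(x^k)<0$. So the oracle never halts, and no cut removes $y$. The algorithm therefore stops in Step 1 with $\mathcal C_{.995\rho}\subseteq\mathcal P^k$.

By convexity, $x^*+.995(\mathcal C_\rho-x^*)\subseteq\mathcal C_{.995\rho}$. Theorem 10 now gives

$$\operatorname{vol}\mathcal C_\rho\le.995^{-n}\exp(10^{-5}-.7nL)\operatorname{vol}B<2^{-nL}\operatorname{vol}B,$$

because $L\ge1$ and $10^{-5}-\ln.995<.006<.7-\ln2$. $\square$

The following remarks compare Theorem 11 with [11, Theorem 25]. They are not used in the proof.

**Remark 1 (Sample Size).** With $K$ denoting the iteration bound, the sample size printed in [11] is

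$$1.2\times10^6\,n^7\,2^{2L}\,\nu^2\rho^{-2}\ln\frac{2nK}{1-\wp}.$$

This satisfies (7) whenever $\hat L\le L$, and it always does if $2^{2L}$ is read as $2^{2\hat L}$.

Some such correction is necessary. Take $n=L=\nu=\rho=1$, $M=2^{\hat L}$, $\mathcal C^1=[-M,M]$, $\tilde c=0$ and $r(x,\xi)=\xi x$, where $\tilde\xi=\pm1$ has mean $2/M$. Then $\mathcal C_\rho=[-M,-M/2]$. As $\hat L\to\infty$ the printed sample size grows only like $\ln\hat L$, so the first sample mean is negative with probability tending to $\frac12$. In that case the first cut is $y\ge-M/\sqrt8$, which removes all of $\mathcal C_\rho$.

Later deletions cannot restore this set. In dimension one the dropped constraint is the one farthest from the iterate, and by boundedness another constraint remains on the same side. Thus the printed claim fails for $\wp>\frac12$ and large $\hat L$.

**Remark 2 (Iterations and Work).** The iteration bound in [11] is written as $O(n(L+\hat L))$, which omits the term $n\ln m_k$ in the stopping threshold. An iteration raises $V^k(x^k)$ by at most $\frac12\ln5<1$, so Step 1 cannot stop the method in fewer than $n\ln n$ iterations. The printed bound therefore presumes $\ln n=O(L+\hat L)$. Under that convention Theorem 11 gives $O(n(L+\hat L))$ iterations and total work

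$$O\big(n(L+\hat L)NC+n^4(L+\hat L)\big),$$

where [11] has $n^{4.5}$ in the second term. Part (iii) also displays the dependence on $\rho$ and $1-\wp$ that enters through $\ln N$.

**Remark 3 (Step Length).** The step length in [11, Theorem 8] is ours with $\theta$ replaced by $\max\{\theta,(2/(1+\sqrt m))^{1/2}\}$. Section 3.2 allows this choice. To see this, scale $u$ so that $\|u\|_\infty=1$, and write $\|u\|^2=1+T$. Since $\sigma_i\ge u_i^2/\|u\|^2$,

$$R^2\ge\frac{\sum_iu_i^4}{\|u\|^2}\ge\frac{1+T^2/(m-1)}{1+T}\ge\frac2{1+\sqrt m}.$$

Hence that step also has $\|u\|_\infty\le\frac15$.

## 5 Conclusions

The log-determinant of a weighted sum of rank one matrices is concave in the weights and convex in their logarithms. Concavity gives the descent of a Newton-like step. Convexity bounds the gain from a cut, the loss from a deletion, and the final volume. Together with Hoeffding's inequality, these facts prove the guarantee for the sampled near-central cut method on two-stage programs satisfying A1–A3, with its original parameters. The constant in Lemma 9 is large, and we have not tried to optimize it.

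## References

[1] K. M. Anstreicher (1997), "On Vaidya's volumetric cutting plane method for convex programming", *Mathematics of Operations Research*, **22**(1), 63–89.

[2] K. M. Anstreicher (1998), "Towards a practical volumetric cutting plane method for convex programming", *SIAM Journal on Optimization*, **9**(1), 190–206.

[3] K. Ball (1989), "Volumes of sections of cubes and related problems", in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, Springer, 251–260.

[4] F. Barthe (1998), "On a reverse form of the Brascamp–Lieb inequality", *Inventiones Mathematicae*, **134**, 335–361.

[5] K. J. Böröczky, P. Kalantzopoulos and D. Xi (2022), "The case of equality in geometric instances of Barthe's reverse Brascamp–Lieb inequality", arXiv:2203.01428.

[6] S. Bubeck (2015), "Convex optimization: algorithms and complexity", *Foundations and Trends in Machine Learning*, **8**, 231–357.

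[7] C. Fan and J. Kim (2026), "Polynomial-time fixed-point computation in every fixed $\ell_p$ norm", arXiv:2612.20066.

[8] E. L. Gladin, A. V. Gasnikov and E. S. Ermakova (2022), "Vaidya's method for convex stochastic optimization problems in small dimension", *Mathematical Notes*, **112**, 183–190.

[9] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa (2021), "Solving smooth min-min and min-max problems by mixed oracle algorithms", arXiv:2103.00434.

[10] W. Hoeffding (1963), "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, **58**, 13–30.

[11] S. Mehrotra (1999, revised 2000), "Volumetric center method for stochastic convex programs using sampling", IE/MS Technical Report, Northwestern University.

[12] Y. Nesterov (2004), *Introductory Lectures on Convex Optimization*, Kluwer.

[13] M. Obozov and A. Gasnikov (2026), "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288.

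[14] A. Sidford and C. Zhang (2023), "Quantum speedups for stochastic optimization", arXiv:2308.01582.

[15] P. M. Vaidya (1996), "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming*, **73**, 291–341.
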